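# ASYMPTOTICALLY SHARP BOUNDS ON THE NUMBER OF BIACTIVE VANISHING CONSTRAINTS NEEDED FOR STATIONARITY IN NONSMOOTH MULTIOBJECTIVE SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the biactive vanishing constraints at a locally weakly efficient solution are needed for its stationarity. Suppose that an Abadie constraint qualification and a closedness condition hold on every branch, and that the set of biactive multipliers has dimension less than $N$. We prove that all but at most $\lfloor N^2/4\rfloor$ of these constraints can be deleted simultaneously, with the Karush-Kuhn-Tucker conditions remaining true on every branch. For $m$ smooth objectives under the linear independence constraint qualification, one can take $N=m$. We then show that the best possible bound is $N^2/4-(N/2)\log_2N+O(N)$, and that linear problems attain it to this accuracy.

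**Keywords.** Clarke subdifferentials; Helly's theorem; Multiobjective semi-infinite programming; Strong stationarity; Vanishing constraints.

## 1. INTRODUCTION

Vanishing constraints $H_i(x)\ge0$, $G_i(x)H_i(x)\le0$ were introduced in [1] to model problems of structural design. Their difficulty lies in the biactive indices, where $G_i=H_i=0$, since each such index splits the feasible set into two branches. For one smooth objective, local minimizers are strongly stationary under the linear independence constraint qualification (LICQ) [1, 2], and M-stationary under weaker qualifications [3]. Finer conditions, obtained by comparing the multipliers of different branches, were given in [4, 5]. Branchwise conditions for complementarity constraints can be found in [6, 7]. Nonsmooth and multiobjective problems with vanishing constraints were studied in [8, 9], and the qualifications required by several objectives were analyzed in [10]. For nonsmooth multiobjective semi-infinite problems, Tung [11] derived strong stationarity from an Abadie condition (ACQ), and VC-stationarity from a weaker condition (VC-ACQ).

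The two notions in [11] are opposite extremes. Strong stationarity says that the Karush-Kuhn-Tucker (KKT) conditions survive the deletion of all biactive constraints $G_iH_i\le0$, whereas VC-stationarity keeps every inequality $G_i\le0$. With two objectives, or with one nonsmooth objective, strong stationarity can fail even under LICQ. One may therefore ask *how many biactive vanishing constraints have to be kept*. The works above describe the signs of multipliers, and we are not aware of any that bounds this number.

We show that the number is controlled by the dimension of a multiplier set, regardless of the numbers of variables and constraints. Consider the points at which the KKT conditions hold on every branch and this dimension is less than $N$. Let $\kappa(N)$ be the largest number of biactive constraints that can remain when no further one can be deleted. We prove that $\kappa(N)\le\lfloor N^2/4\rfloor$ for all $N$, and that, for $N\ge2$,

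$$\frac{N^2}{4}-\frac N2\log_2N\ \le\ \kappa(N)\ \le\ \frac{N^2}{4}-\frac N2\log_2N+\frac N2+o(N).$$

For $m$ smooth objectives under LICQ, one can take $N=m$. The classical strong stationarity theorem is the case $\kappa(1)=0$.

Section 2 contains the definitions and three lemmas. The quadratic bound and its consequences are proved in Section 3. Section 4 establishes the two estimates displayed above.

## 2. PRELIMINARIES

We write $\operatorname{co}A$, $\operatorname{pos}A$, $\operatorname{span}A$ and $A^-$ for the convex hull, the convex conical hull (containing $0$), the linear hull and the negative polar cone of $A$. The contingent cone is $\mathscr T(A,\bar x)$. The Clarke directional derivative and subdifferential [12] are $\phi^o(\bar x,d)$ and $\partial^C\phi(\bar x)$. The dimension of a convex set is that of its affine hull. Logarithms are to base 2, and $S-i$ means $S\setminus\{i\}$.

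As in [11], consider the problem (P):

$$\begin{aligned}\mathbb R^m_+-\min\quad&f(x)=(f_1(x),\dots,f_m(x))\\ \text{s.t.}\quad&g_t(x)\le0\ (t\in T),\qquad h_i(x)=0\ (i\in I_h),\\ &H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\quad(i\in I_l).\end{aligned}$$

All functions are locally Lipschitz on $\mathbb R^n$, the sets $I_h,I_l$ are finite, and $T$ is arbitrary. Let $\Omega$ be the feasible set. A point $\bar x\in\Omega$ is *locally weakly efficient* if no nearby feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and better in one.

Fix $\bar x\in\Omega$. Unless stated otherwise, subdifferentials and gradients are taken at $\bar x$. Let $I_g=\{t\mid g_t(\bar x)=0\}$. In the index sets $I_{+0},I_{0+},I_{0-},I_{00}\subseteq I_l$, the two subscripts are the signs of $H_i(\bar x)$ and $G_i(\bar x)$. Put

$$\mathscr F:=\operatorname{co}\bigcup_{j=1}^m\partial^Cf_j,$$

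$$\Delta_0:=\operatorname{pos}\Big(\bigcup_{t\in I_g}\partial^Cg_t\cup\bigcup_{i\in I_{0-}}(-\partial^CH_i)\cup\bigcup_{i\in I_{+0}}\partial^CG_i\Big)+\operatorname{span}\Big(\bigcup_{i\in I_h}\partial^Ch_i\cup\bigcup_{i\in I_{0+}}\partial^CH_i\Big).$$

For $J\subseteq I_{00}$, let $(\mathrm P_J)$ arise from (P) by deleting $G_iH_i\le0$ for all $i\in I_{00}\setminus J$. The inequalities $H_i\ge0$ are kept. The branches of $(\mathrm P_J)$ are indexed by the sets $S\subseteq J$: on the branch $S$, one has $G_i\le0$ for $i\in S$ and $H_i=0$ for $i\in J\setminus S$. The corresponding KKT cone is

$$\Delta(S,J):=\Delta_0+\sum_{i\in S}\operatorname{pos}\partial^CG_i+\sum_{i\in J\setminus S}\operatorname{span}\partial^CH_i-\sum_{i\in I_{00}}\operatorname{pos}\partial^CH_i.$$

**Definition 2.1.** A set $J\subseteq I_{00}$ is *sufficient* at $\bar x$ if $0\in\mathscr F+\Delta(S,J)$ for every $S\subseteq J$.

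This is the multiplier form of B-stationarity [6] for $(\mathrm P_J)$. It excludes a direction $d\in\Delta(S,J)^-$ with $f_j^o(\bar x,d)<0$ for all $j$. Supersets of sufficient sets are sufficient, because $\Delta(S\cap J,J)\subseteq\Delta(S,J')$ whenever $J,S\subseteq J'$.

The cones $\Delta(\emptyset,\emptyset)$ and $\Delta(I_{00},I_{00})$ are the cones $\Delta$ and $\Delta_1$ of [11]. If the $h_i$ and $H_i$ are $C^1$, then $\emptyset$ is sufficient exactly when $\bar x$ is strongly stationary, and $0\in\mathscr F+\Delta_1$ is VC-stationarity. In general, the linear hulls allow an equality constraint to contribute several subgradients.

**Definition 2.2.** The *biactive multiplier set* $\mathscr M$ consists of all $p=(\lambda_i,\xi_i,\zeta_i)_{i\in I_{00}}$ such that

$$\lambda_i\ge0,\quad\xi_i\in\lambda_i\partial^CG_i,\quad\zeta_i\in\operatorname{span}\partial^CH_i,\quad0\in\mathscr F+\Delta_0+\sum_{i\in I_{00}}(\xi_i-\zeta_i).$$

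For $i\in I_{00}$, put $B_i:=\{p\in\mathscr M\mid\zeta_i\in\operatorname{pos}\partial^CH_i\}$.

These sets are convex. The inclusion $0\in\mathscr F+\Delta(S,J)$ holds if and only if some $p\in\mathscr M$ satisfies

$$\lambda_i=0\ \ (i\in I_{00}\setminus S),\qquad p\in B_i\ \ (i\in S\cup(I_{00}\setminus J)).\tag{2.1}$$

**Definition 2.3.** For an integer $N\ge1$, let $\kappa(N)$ be the supremum of the cardinalities of the inclusion-minimal sufficient sets, over all problems (P) and feasible points with $\dim\mathscr M\le N-1$.

We use the following three lemmas.

**Lemma 2.1.** (Helly's theorem [13]) *A finite family of convex subsets of a $k$-dimensional space with empty intersection has a subfamily of at most $k+1$ members with empty intersection.*

Let $(w_i)_{i\in E}$ be a finite family of vectors. For $S\subseteq E$, let $\rho(S)$ be the rank of $(w_i)_{i\in S}$, and let $\nu(S):=|S|-\rho(S)$. Thus $\nu(S)$ is the dimension of the space of linear dependencies among these vectors. A *circuit* is a minimal set $C$ with $\nu(C)>0$.

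**Lemma 2.2.** [14] (i) *The functions $\rho$ and $\nu$ are nondecreasing, and $\rho(S\cup S')+\rho(S\cap S')\le\rho(S)+\rho(S')$.*

(ii) *The support of a linear dependency is a union of circuits.*

(iii) *For $i\in S$, one has $\nu(S-i)=\nu(S)-1$ if $i$ lies in a circuit contained in $S$, and $\nu(S-i)=\nu(S)$ otherwise.*

The next lemma also follows from Wegner's theorem on nerves of convex sets [15]. We give a direct proof.

**Lemma 2.3.** *Let $K$ be a finite-dimensional convex set, and let $Q,Q'$ be disjoint finite sets with at least two elements each. Let $K_y\subseteq K$ $(y\in Q\cup Q')$ be convex sets with $\bigcap_{y\in Q}K_y=\bigcap_{y\in Q'}K_y=\emptyset$. Suppose that, for all $x\in Q$ and $x'\in Q'$, some point $p_{xx'}$ belongs to every $K_y$ with $y\ne x,x'$. Then $\dim K\ge|Q|+|Q'|-2$.*

*Proof.* Replace each $K_y$ by the convex hull of the points $p_{xx'}$ with $y\neq x,x'$. The sets are then compact and nonempty. Strictly separating $\prod_{y\in Q}K_y$ from the diagonal subspace gives linear functions $\ell_y$ with $\sum_{y\in Q}\ell_y=0$ and, after scaling, $\sum_{y\in Q}\min_{K_y}\ell_y=1$. The affine functions $\phi_y:=\ell_y-\min_{K_y}\ell_y$ are nonnegative on $K_y$ and sum to $-1$. Construct $\phi_y$ $(y\in Q')$ in the same way.

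For $c\in\mathbb R^{Q\cup Q'}$, the function $\phi_c:=\sum_yc_y\phi_y$ satisfies

$$\phi_c=\sum_{y\in Q}(c_y-c_x)\phi_y+\sum_{y\in Q'}(c_y-c_{x'})\phi_y-c_x-c_{x'}.$$

If $x,x'$ minimize $c$ on $Q,Q'$, then $\phi_c(p_{xx'})\ge-\min_Qc-\min_{Q'}c$. If they maximize $c$, then $\phi_c(p_{xx'})\le-\max_Qc-\max_{Q'}c$. Hence $\phi_c$ is constant on $K$ only if $c$ is constant on each of $Q$ and $Q'$. So the affine functions on $K$, modulo constants, form a space of dimension at least $|Q|+|Q'|-2$. □

## 3. DELETION OF BIACTIVE VANISHING CONSTRAINTS

We work with two constraint qualifications. The first is the nonsmooth form of the Abadie condition in [3], and its instance $S=I_{00}$ is (VC-ACQ) of [11].

(i) (B-ACQ) holds at $\bar x$ if $\Delta(S,I_{00})^-\subseteq\mathscr T(\Omega,\bar x)$ for every $S\subseteq I_{00}$.

(ii) (LICQ) holds at $\bar x$ if $T$ is finite, the constraint functions are $C^1$, and the gradients $\nabla g_t$ $(t\in I_g)$, $\nabla h_i$ $(i\in I_h)$, $\nabla H_i$ $(H_i(\bar x)=0)$, $\nabla G_i$ $(i\in I_{+0}\cup I_{00})$ are linearly independent.

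Under (LICQ), the cones $\Delta(S,J)$ are polyhedral, and the implicit function theorem, applied on each branch, gives (B-ACQ).

**Proposition 3.1.** (i) *If $\bar x$ is locally weakly efficient, (B-ACQ) holds at $\bar x$, and all cones $\Delta(S,I_{00})$ are closed, then $I_{00}$ is sufficient.*

(ii) *Suppose that $f_j,g_t,G_i$ are convex and $h_i,H_i$ are affine. If $J$ is sufficient, then $\bar x$ is locally weakly efficient for $(\mathrm P_J)$.*

(iii) *Suppose that $G_i,H_i$ $(i\in I_{00})$ are $C^1$, and that their gradients have rank $2|I_{00}|-\delta$ modulo $\operatorname{span}\Delta_0$. Then $\dim\mathscr M\le\dim\mathscr F+\delta$.*

*Proof.* (i) We follow the separation argument of [11]. Suppose that $0\notin\mathscr F+\Delta(S,I_{00})$. This set is closed and convex, so some $d\in\Delta(S,I_{00})^-$ satisfies $f_j^o(\bar x,d)<0$ for all $j$. By (B-ACQ), there are feasible points $\bar x+\tau_kd_k$ with $\tau_k\downarrow0$ and $d_k\to d$. For large $k$, they improve every objective, a contradiction.

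(ii) Let $x$ be feasible for $(\mathrm P_J)$ and close to $\bar x$, and put $S:=\{i\in J\mid H_i(x)>0\}$. Then $H_i(x)=0$ on $I_{0+}\cup(J\setminus S)$ and $G_i(x)\le0$ on $I_{+0}\cup S$. The subgradient inequality gives $x-\bar x\in\Delta(S,J)^-$. Hence $\langle\xi,x-\bar x\rangle\ge0$ for some $\xi\in\mathscr F$, and so $f_j(x)\ge f_j(\bar x)$ for some $j$.

(iii) Write $\xi_i=\lambda_i\nabla G_i$ and $\zeta_i=\lambda_i^H\nabla H_i$. The linear map

$$(\lambda,\lambda^H)\mapsto\sum_{i\in I_{00}}(\lambda_i\nabla G_i-\lambda_i^H\nabla H_i)\in\mathbb R^n/\operatorname{span}\Delta_0$$

has a kernel of dimension $\delta$. It sends the pairs that represent elements of $\mathscr M$ into the image of $-\mathscr F$. □

**Proposition 3.2.** *For every $N\ge1$, one has $\kappa(N)\le\lfloor N^2/4\rfloor$.*

*Proof.* Let $E$ be a minimal sufficient set, and let $\dim\mathscr M\le N-1$. For $S\subseteq E$, define

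$$\begin{aligned}\mathscr M_E&:=\{p\in\mathscr M\mid\lambda_i=0\text{ and }p\in B_i\text{ for all }i\in I_{00}\setminus E\},\\ F_S&:=\{p\in\mathscr M_E\mid\lambda_i=0\text{ for all }i\in E\setminus S\},\end{aligned}$$

and $B_S:=\bigcap_{i\in S}B_i$, with $B_\emptyset:=\mathscr M$. By (2.1), the sufficiency of $E$ means that

$$F_S\cap B_S\ne\emptyset\quad\text{for all }S\subseteq E.\tag{3.1}$$

For each $i\in E$, the set $E-i$ is not sufficient. So there is a set $A_i\subseteq E$, containing $i$, such that

$$F_{A_i-i}\cap B_{A_i}=\emptyset.\tag{3.2}$$

Choose $A_i$ inclusion-minimal with these properties.

Move the origin to a point of $F_\emptyset$. Then $\mathscr M_E$ spans a space $V$ on which $\lambda=(\lambda_i)_{i\in E}$ is linear. After adding coordinates on which $\lambda$ does not depend, we may assume that $\dim V=N-1$. Put

$$V_S:=\{v\in V\mid\lambda_i(v)=0\text{ for all }i\in E\setminus S\},\qquad a:=\dim V_\emptyset,$$

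so that $F_S=\mathscr M_E\cap V_S$.

Let $w_i$ be the image of the $i$th unit vector in $\mathbb R^E/\lambda(V)$, and let $\rho,\nu$ refer to this family. Its linear dependencies are exactly the vectors $\lambda(v)$, $v\in V$. Consequently,

$$\dim V_S=a+\nu(S).$$

With $r:=\nu(E)$, we have $r+(a+1)=N$. Lemma 2.2 (ii) also shows that

$$V_S=V_{S'}\quad\text{if }S'\subseteq S\text{ contains every circuit contained in }S.\tag{3.3}$$

We claim that

$$i\text{ lies in a circuit contained in }A_i,\qquad\text{and}\qquad\rho(A_i)\le a.\tag{3.4}$$

By (3.1) and (3.2), $V_{A_i}\ne V_{A_i-i}$, which proves the first assertion. Next, apply Lemma 2.1 in $V_{A_i-i}$ to the sets $F_{A_i-i}\cap B_y$, $y\in A_i$. We obtain $A\subseteq A_i$ with

$$F_{A_i-i}\cap B_A=\emptyset,\qquad|A|\le a+\nu(A_i-i)+1=a+\nu(A_i).$$

By (3.1) for $S=A_i-i$, the set $A$ contains $i$. Since $F_{A-i}\subseteq F_{A_i-i}$, minimality gives $A=A_i$. This proves (3.4).

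Define $D(S):=a\nu(S)-\rho(S)$. Let $U\subseteq E$, $i\in E\setminus U$ and $U':=U\cup A_i$. By (3.4) and Lemma 2.2,

$$\nu(U')\ge\nu(U)+1,\qquad\rho(U')\le\rho(U)+a-\rho(A_i\cap U).$$

Therefore,

$$D(U')\ge D(U)+\rho(A_i\cap U)+a\big(\nu(U')-\nu(U)-1\big)\ge D(U).\tag{3.5}$$

Starting from $U=\emptyset$ and repeating this step until $U=E$, we get $D(E)\ge0$. Finally,

$$|E|=r+\rho(E)=r(a+1)-D(E)=\frac{N^2}4-\Big(r-\frac N2\Big)^2-D(E),\tag{3.6}$$

which is at most $N^2/4$. □

**Corollary 3.1.** *Let $\bar x$ be locally weakly efficient for (P). Suppose that (B-ACQ) holds, all cones $\Delta(S,I_{00})$ are closed, and $\dim\mathscr M\le N-1$. Then there is a sufficient set $J$ with*

$$|J|\le\kappa(N)\le\lfloor N^2/4\rfloor.$$

*Under the convexity assumptions of Proposition 3.1 (ii), $\bar x$ is locally weakly efficient for $(\mathrm P_J)$. If (LICQ) holds, then the three hypotheses are satisfied with $N=\dim\mathscr F+1$, and with $N=m$ when $f$ is $C^1$.*

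*Proof.* Take a minimal sufficient subset of $I_{00}$, and apply Propositions 3.1 and 3.2. □

The bound applies to every minimal sufficient set. Thus, constraints may be deleted in any order, as long as the remaining set stays sufficient.

**Example 3.1.** Let $f(x)=(x_2-3x_1,\ x_1-x_2)$, $H_1(x)=x_1$ and $G_1(x)=x_2$. A feasible point satisfies $f_1+f_2=0$ if $x_1=0$, and $f_2>0$ if $x_1>0$. So $\bar x=0$ is efficient, and (LICQ) holds there. Once $G_1H_1\le0$ is deleted, the direction $(1,2)$ is feasible and decreases both objectives. Hence $\bar x$ is not strongly stationary, and $\kappa(2)=1$.

**Example 3.2.** Without convexity, the conclusion of Corollary 3.1 has to be a first-order one. Let $m=1$, $H_i=x_i$, $G_i=y_i$ and $f(x,y)=-\sum_ix_i^3y_i^3$. The origin is a minimizer satisfying (LICQ), and $\emptyset$ is sufficient. Nevertheless, deleting any constraint $G_iH_i\le0$ destroys local minimality.

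## 4. SHARP ESTIMATES

In this section, we determine $\kappa(N)$ up to a term of order $N$.

### 4.1. The lower bound.

In the following construction, a few constraints select one of many blocks of further constraints. The idea is borrowed from the address function of Boolean complexity theory; see, e.g., [16].

**Proposition 4.1.** *Let $\beta\ge0$, $c\ge1$ and $1\le k\le2^\beta$ be integers, and put $m=\beta+c+k$. There is a problem (P) with $m$ objectives, all of whose defining functions are linear, and an efficient solution $\bar x$ satisfying (LICQ), such that:*

(i) *$|I_{00}|=\beta+ck$, and $I_{00}$ is the only sufficient set;*

(ii) *after the deletion of any one constraint $G_iH_i\le0$, the point $\bar x$ is not locally weakly efficient.*

*In particular, $\kappa(\beta+c+k)\ge\beta+ck$.*

*Proof.* Choose $\Sigma\subseteq\{0,1\}^\beta$ with $|\Sigma|=k$. The polytope

$$\Pi:=\Big\{(u,\theta,\tau)\in[0,1]^\beta\times\mathbb R^c_+\times[0,1]^\Sigma\ \Big|\ \sum_j\theta_j=1\Big\}$$

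has dimension $m-1$. Let $E$ consist of the indices $b=1,\dots,\beta$ and the blocks $E_\sigma:=\{\sigma\}\times\{1,\dots,c\}$, $\sigma\in\Sigma$. Define functions on $\Pi$ by

$$\gamma_b:=u_b,\quad\eta_b:=u_b-1,\qquad\gamma_{(\sigma,j)}:=\tau_\sigma,\quad\eta_{(\sigma,j)}:=\|u-\sigma\|_1+\tau_\sigma-\theta_j.$$

They are affine on $\Pi$, because $\sigma$ is a vertex of the cube. Moreover, $\gamma_i\ge0$ on $\Pi$. We verify two properties.

(a) *For each $S\subseteq E$, some point of $\Pi$ satisfies $\gamma_i=0$ for $i\notin S$ and $\eta_i\ge0$ for $i\in S$.*

Put $u_b=1$ if $b\in S$, and $u_b=0$ otherwise. Put $\tau_\sigma=1$ if $E_\sigma\subseteq S$, and $\tau_\sigma=0$ otherwise. All requirements then hold for every $\theta$, except possibly those for the block $E_u$, in the case $u\in\Sigma$ and $E_u\not\subseteq S$. In that case, choose $j$ with $(u,j)\notin S$, and let $\theta$ be the $j$th unit vector.

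(b) *For each $i\in E$, there is $S\subseteq E-i$ such that no point of $\Pi$ satisfies $\gamma_y=0$ for $y\notin S$ and $\eta_y\ge0$ for $y\in S\cup\{i\}$.*

For $i=b$, take $S=\emptyset$. For $i\in E_\sigma$, take $S=(E_\sigma-i)\cup\{b\mid\sigma_b=1\}$. The conditions then force $u=\sigma$ and $\tau_\sigma=0$. Hence they force $\theta_j\le0$ for all $j$, which is impossible.

By an affine isomorphism, identify $\Pi$ with a polytope in $\{\alpha\in\mathbb R^m\mid\sum_j\alpha_j=1\}$ whose points have positive coordinates. Affine functions on this hyperplane are inner products with vectors of $\mathbb R^m$. So we may regard $\gamma_i,\eta_i$ as vectors, and describe $\Pi$ in the hyperplane by finitely many inequalities $\langle\pi_t,\alpha\rangle\ge0$, $t\in T$. Consider

$$\begin{aligned}\mathbb R^m_+-\min\quad&f(x,y,z)=\sum_{i\in E}x_i\eta_i-\sum_{i\in E}y_i\gamma_i+\sum_{t\in T}z_t\pi_t\\ \text{s.t.}\quad&g_t=-z_t\le0\ (t\in T),\qquad H_i=x_i\ge0,\quad G_iH_i=y_ix_i\le0\ \ (i\in E),\end{aligned}$$

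where $G_i=y_i$. At the origin, (LICQ) holds and $I_{00}=E$. A comparison of coordinates shows that $0\in\mathscr F+\Delta(S,J)$ if and only if some $\alpha\in\Pi$ satisfies

$$\langle\gamma_i,\alpha\rangle=0\ \ (i\notin S),\qquad\langle\eta_i,\alpha\rangle\ge0\ \ (i\in S\cup(E\setminus J)).$$

By (a), $E$ is sufficient. By (b), no set $E-i$ is sufficient. This proves (i).

For a feasible $(x,y,z)$, apply (a) to $S=\{i\mid x_i>0\}$. The resulting $\alpha$ has positive coordinates and satisfies $\langle\alpha,f(x,y,z)\rangle\ge0$. So the origin is efficient.

For $J=E-i$, some polyhedron $\mathscr F+\Delta(S,J)$ misses $0$. Separation gives $d\in\Delta(S,J)^-$ with $f_j(d)<0$ for all $j$. The ray through $d$ is feasible for $(\mathrm P_J)$, which proves (ii).

Finally, $\dim\mathscr M\le m-1$ by Proposition 3.1 (iii). □

### 4.2. The upper bound.

The construction spends about $\log N$ dimensions on the selection of a block. We now prove that this loss is unavoidable.

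**Proposition 4.2.** *As $N\to\infty$,*

$$\kappa(N)\le\frac{N^2}4-\frac N2\log N+\frac N2+O\big(\sqrt N\log^{3/2}N\big).$$

*Proof.* We keep the notation of the proof of Proposition 3.2. All implied constants are absolute. We may assume that $N$ is large and that $|E|\ge N^2/4-N\log N$. By (3.6),

$$D(E)\le N\log N,\qquad r,\ a=\frac N2+O\big(\sqrt{N\log N}\big).\tag{4.1}$$

*Step 1. Removal of the small circuits.* Put $s:=\lceil2\log N\rceil$. Let $W_1$ be the union of all circuits of rank at most $2s$, and let $\mu:=\nu(W_1)$. Build $W_1$ by adding, one at a time, such circuits that are not contained in the current union. Each addition raises $\nu$ by at least $1$ and $\rho$ by at most $2s$. Hence $D(W_1)\ge(a-2s)\mu$.

Among the sets $W$ with $W_1\subseteq W\subseteq E$, choose one that maximizes $\frac45a\nu(W)-\rho(W)$. Then

$$D(W)\ge(a-2s)\mu+\tfrac a5\big(\nu(W)-\mu\big).$$

For $X\subseteq E$, put

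$$\rho'(X):=\rho(X\cup W)-\rho(W),\qquad\nu'(X):=\nu(X\cup W)-\nu(W).$$

These are the rank and the nullity of $(w_i)_{i\in X\setminus W}$ modulo $\operatorname{span}\{w_i\mid i\in W\}$. We call the circuits of this quotient family *reduced circuits*. The choice of $W$ gives

$$\tfrac45a\,\nu'(X)\le\rho'(X)\le\rho(X).\tag{4.2}$$

Starting from $U_0:=W$, choose $i_j\in E\setminus U_{j-1}$ and put $U_j:=U_{j-1}\cup A_{i_j}$, until $U_k=E$. Let $s_j:=\rho(A_{i_j}\cap W)$. Summing (3.5), we obtain

$$D(E)\ge(a-2s)\mu+\tfrac a5\big(\nu(W)-\mu\big)+\sum_{j=1}^ks_j+a\big(r-\nu(W)-k\big).\tag{4.3}$$

All four terms on the right are nonnegative. Thus (4.1) implies

$$\mu=O(\log N),\qquad k=r-O(\log N)=\frac N2+O\big(\sqrt{N\log N}\big).\tag{4.4}$$

*Step 2. Different steps of the chain have different traces on $W_1$.* Put $Z_j:=A_{i_j}\cap W_1$. We claim that, if $j<j'$ and $s_j,s_{j'}\le s$, then

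$$V_{Z_j},\quad V_{Z_{j'}},\quad V_{Z_j\cup Z_{j'}}\quad\text{are not all equal.}\tag{4.5}$$

Write $i,A,Z$ for $i_j,A_{i_j},Z_j$, and $i',A',Z'$ for the objects belonging to $j'$. By (3.4) and (4.2), $\nu'(A)\le1$. Since $i\notin W$ lies in a circuit contained in $A$, we have $\nu'(A)=1$, and the unique reduced circuit $C\subseteq A$ contains $i$. Define $C'\subseteq A'$ likewise. We have $C\ne C'$, because $i'\notin A$.

The bound $\rho'(A\cup A')\le2a$ and (4.2) give $\nu'(A\cup A')\le2$. Hence

$$\nu'(A\cup A')=\nu'(A'\cup C)=\nu'(A\cup C')=2.$$

Put $Q:=C\setminus A'$ and $Q':=C'\setminus A$. By (4.2),

$$|Q|=\big(\rho'(A'\cup C)+2\big)-\big(\rho'(A')+1\big)\ge\tfrac85a-a+1=\tfrac35a+1,$$

and the same bound holds for $|Q'|$.

Let $x\in Q$, $x'\in Q'$ and $X:=(A\cup A')\setminus\{x,x'\}$. Removing $x\in C$ from $A\cup A'$ lowers $\nu'$ by one and leaves $C'$ intact. Removing $x'\in C'$ lowers it again, so $\nu'(X)=0$. Therefore, every circuit contained in $X$ lies in $W$. Such a circuit has rank at most $\rho(X\cap W)\le s_j+s_{j'}\le2s$, so it lies in $W_1$. By (3.3), $V_X=V_{Z\cup Z'}$. The same reasoning applies to $A-i$ and $A'-i'$, and gives

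$$V_{A-i}=V_Z,\qquad V_{A'-i'}=V_{Z'}.$$

Suppose now that (4.5) fails. Then $F_X=F_{A-i}=F_{A'-i'}=F_Z$ for all choices of $x,x'$. Put

$$K:=F_Z\cap B_{(A\cup A')\setminus(Q\cup Q')}.$$

Since $A\cap Q'=\emptyset$, (3.2) gives $K\cap B_Q=\emptyset$. Similarly, $K\cap B_{Q'}=\emptyset$. On the other hand, by (3.1),

$$K\cap B_{Q-x}\cap B_{Q'-x'}=F_X\cap B_X\ne\emptyset.$$

Lemma 2.3, applied to the sets $K\cap B_y$, yields $\dim K\ge\frac65a$. But $\dim K\le\dim V_Z\le a+\mu$, and $\mu=O(\log N)$. This is a contradiction for large $N$, so (4.5) holds.

*Step 3. Counting.* We use the disjoint-events argument known from set-pair inequalities [17]. For each $j$ with $s_j\le s$, choose a maximal independent subset of $Z_j$, and extend it to a maximal independent subset $Y_j$ of $W_1$. Then

$$\nu(Y_j\cup Z_j)=\nu(Z_j),\qquad|Y_j\setminus Z_j|=\rho(W_1)-\rho(Z_j).$$

So every member $X$ of the family

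$$\mathscr I_j:=\{X\mid Z_j\subseteq X\subseteq Y_j\cup Z_j\}$$

satisfies $V_X=V_{Z_j}$. If $X$ belonged to both $\mathscr I_j$ and $\mathscr I_{j'}$ with $j\ne j'$, then the three spaces in (4.5) would all equal $V_X$. The families $\mathscr I_j$ are therefore pairwise disjoint.

Each $\mathscr I_j$ has $2^{\rho(W_1)-\rho(Z_j)}$ members, while $W_1$ has $2^{\rho(W_1)+\mu}$ subsets. Since $\rho(Z_j)\le s_j$, it follows that

$$\sum_{j:\ s_j\le s}2^{-s_j}\le2^\mu.$$

The indices with $s_j>s$ contribute at most $kN^{-2}\le1/N$ to $\sum_j2^{-s_j}$. Jensen's inequality now gives

$$\sum_{j=1}^ks_j\ge k\big(\log k-\mu-\log(1+1/N)\big)\ge k(\log k-\mu)-2.$$

Inserting this in (4.3), and using (4.1) and (4.4), we arrive at

$$D(E)\ge k\log k+\mu(a-2s-k)-2=\frac N2\log\frac N2+O\big(\sqrt N\log^{3/2}N\big).$$

Together with (3.6), this completes the proof. □

**Corollary 4.1.** *For $N\ge2$,*

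$$\frac{N^2}{4}-\frac N2\log N\le\kappa(N)\le\frac{N^2}{4}-\frac N2\log N+\frac N2+o(N).$$

*Along the sequence $N=2^{\beta+1}+\beta$, the upper estimate is an equality up to $o(N)$. Both assertions remain true if, in Definition 2.3, one admits only efficient solutions of problems with $N$ objectives and linear defining functions that satisfy (LICQ).*

*Proof.* The upper estimate is Proposition 4.2, and the lower one is trivial for $N=2$. For $N\ge3$, apply Proposition 4.1 with

$$\beta=\lceil\log N\rceil-1,\qquad k=\Big\lfloor\frac{N-\beta}2\Big\rfloor,\qquad c=\Big\lceil\frac{N-\beta}2\Big\rceil.$$

Then $1\le k\le N/2\le2^\beta$ and $1\le\beta<\log N$, so

$$\kappa(N)\ge\beta+\frac{(N-\beta)^2-1}4\ge\frac{N^2}4-\frac{N\beta}2\ge\frac{N^2}4-\frac N2\log N.$$

For $N=2^{\beta+1}+\beta$, take $c=k=2^\beta$. This gives $\kappa(N)\ge(N-\beta)^2/4$, where $\beta=\log N-1+o(1)$, which matches the upper estimate up to $o(N)$. □

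We do not determine the term of order $N$ for general $N$.

**Example 4.1.** The choice $\beta=0$, $k=1$ in Proposition 4.1 gives $\kappa(m)\ge m-1$. By Proposition 3.2, equality holds for $m\le3$. The bound $m-1$, which Helly's theorem might suggest, is false in general: with $\beta=1$ and $c=k=2$, we get a problem with five objectives and five biactive vanishing constraints, none of which can be deleted.

**Example 4.2.** In Proposition 4.1, replace $f$ by the single convex objective $\max_jf_j$. The set $\mathscr F$ does not change, and hence neither do the sufficient sets. The origin is a global minimizer, and it ceases to be a local minimizer when any one vanishing constraint is deleted. Thus, even under (LICQ), one nonsmooth objective whose subdifferential has dimension at most $N-1$ can require $N^2/4-(N/2)\log N$ biactive vanishing constraints, whereas one smooth objective requires none for stationarity.
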